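\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\M}{\mathbf M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

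\title{A short proof of the stochastic representation for coupled HJB-Isaacs equations with integral-partial operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Li, Li and Wei showed that the lower value function of a recursive zero-sum game with jumps and regime switching is a viscosity solution of a system of coupled Hamilton-Jacobi-Bellman-Isaacs equations with integral terms. We give a short proof of this theorem under their Lipschitz, monotonicity and jump-size assumptions, and without their bound on the switching intensity. A change of regime is treated as one more jump, and all components of the value function are tested at once. Dynamic programming at stopping times is then unnecessary, and one linearization formula replaces the chain of auxiliary backward equations. We also prove uniqueness among functions of polynomial growth. In the larger class $\Theta$ used by those authors, we prove uniqueness when the jump coefficient is bounded by a multiple of $1\wedge|e|$ uniformly in the state, and we show that it can fail otherwise. The upper value function, and the value of the game under Isaacs' condition, are treated as well.
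\end{abstract}

\section{Introduction}

Fix a horizon $T>0$, compact metric spaces $U$ and $V$ and an integer $m\ge2$, and put $\M=\{1,\dots,m\}$. The subject of this paper is the following system for $\W=(W_1,\dots,W_m)$ on $[0,T]\times\R^n$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_tW_i+\sup_{u\in U}\inf_{v\in V}\Big\{\cL^i_{u,v}W_i+f_i\big(t,x,\W,DW_i\,\sigma_i,\cC^i_{u,v}W_i,u,v\big)\Big\}=0,\quad t<T,\\
&W_i(T,x)=\Phi_i(x),\qquad i\in\M .
\end{aligned}\right.
\end{equation}
Here $b_i,\sigma_i$ are evaluated at $(t,x,u,v)$, $\gamma_i$ is evaluated at $(t,x,u,v,e)$, and
\begin{equation}\label{ops}
\begin{aligned}
\cL^i_{u,v}\phi&=b_i\cdot D\phi+\tfrac12\tr(\sigma_i\sigma_i^*D^2\phi)+\int_E\big[\phi(t,x+\gamma_i)-\phi(t,x)-D\phi\cdot\gamma_i\big]\nu(de),\\
\cC^i_{u,v}\phi&=\int_E\big[\phi(t,x+\gamma_i)-\phi(t,x)\big]\rho(x,e)\nu(de).
\end{aligned}
\end{equation}
The assumptions on the coefficients are (H1)--(H3) of Section 3.

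Luo, Li, Li and Wei \cite{LLLW} attach to \eqref{sys} a zero-sum game. The index $i$ becomes a Markov chain with switching intensity $\lambda$, and the payoff is given by a backward stochastic differential equation (BSDE) with two Poisson random measures. Their main result \cite[Theorem 4.1]{LLLW} states that the lower value function is a viscosity solution of \eqref{sys} if $\lambda<1/((m-1)T)$. Our purpose is to prove this in a simpler way, and for every $\lambda>0$.

The encoding of a system by a Markov chain comes from Pardoux, Pradeilles and Rao \cite{PPR}. It was carried over to control problems by Buckdahn and Hu \cite{BH}, and to games by Lin \cite{Lin} and by Li, Li and Wei \cite{LLW}. Equations with integral terms were represented by Barles, Buckdahn and Pardoux \cite{BBP} without controls, and by Buckdahn, Hu and Li \cite{BHL} for games with $m=1$; see \cite{LWW} for a recent infinite-horizon version. The papers \cite{BH,Lin,LLW,LLLW} on controlled systems all use a dynamic programming principle (DPP) for stopping times. The reason is that a test function controls only one component $W_i$, so the game is stopped when the chain leaves $i$. In \cite{LLLW} this principle is derived from the deterministic-time one by extending the value function to random initial data. Seven further lemmas then lead, through a chain of auxiliary BSDEs, to an ordinary differential equation. The present paper differs in three respects.

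(i) The game is never stopped at a random time. We bound \emph{every} component of $\W$ by a smooth function and let the chain run freely for a short deterministic time. Such bounds are the usual way to handle large jumps in nonlocal equations \cite{BBP,BI}, and the point is that they handle changes of regime too. We need only two inequalities at deterministic times (Theorem \ref{dpp}). The restriction on $\lambda$, which arose in estimating the first switching time, disappears.

(ii) No auxiliary BSDE is solved. The classical linearization formula (Lemma \ref{lin}) gives comparison, continuity and the short-time expansion of the payoff. The expansion is a form of the representation theorem for generators \cite{BCHMP}, which Xiao and Tian \cite{XT} already used in place of auxiliary BSDEs, for a scalar Brownian game and together with a stopping-time DPP. Apart from basic calculus, our existence proof quotes only the well-posedness and standard estimates of Lipschitz SDEs and BSDEs. The arguments that we take from \cite{BL,BHL}, for the non-randomness of the value and for pasting controls, are given in full.

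(iii) We correct the accompanying uniqueness statement. Theorem 4.2 of \cite{LLLW} asserts uniqueness in a class $\Theta$ that allows faster than polynomial growth. As stated it is false (Example \ref{ex}). We prove uniqueness for polynomial growth under (H1)--(H3), and in $\Theta$ if moreover $|\gamma_i|\le L(1\wedge|e|)$, as is assumed in \cite{BBP}. The existence proof does not use this part.

Section 2 contains the linearization formula. Section 3 describes the game and proves the two dynamic programming inequalities. Section 4 treats existence, uniqueness and the upper value function. A lemma needed only for uniqueness is proved in the Appendix.

\section{Preliminaries}

\subsection{Some notations}

Let $\mathbf L=\{1,\dots,m-1\}$, let $E$ be a Euclidean space with the origin removed, and put $\kappa(e)=1\wedge|e|$. Let $\nu$ be a measure on $E$ with $\int_E\kappa^2d\nu<\infty$, and let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$. Fix $\lambda>0$.

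As in \cite{LLLW}, $(\Omega,\cF,P)$ is the completed canonical space of three independent noises indexed by the whole real line: a $d$-dimensional Brownian motion $B$, a Poisson random measure $N$ on $\R\times\mathbf L$ with intensity $\lambda\,dt$ for each mark, and a Poisson random measure $\mu$ on $\R\times E$ with intensity $dt\,\nu(de)$. The compensated measures are $\tilde N$ and $\tilde\mu$. The $\sigma$-field $\cF_t$ is generated by the null sets and the increments of the noises in $(-\infty,t]$, and $\E_t=\E[\,\cdot\mid\cF_t]$. Addition in $\M$ is modulo $m$, and the regime is
\[
N^{t,i}_s=i+\sum_{l\in\mathbf L}l\,N\big((t,s]\times\{l\}\big),\qquad
P\big(N_s^{t,i}\ne i\mid\cF_t\big)\le m\lambda(s-t).
\]
Relations between random variables hold almost surely. In integrands, c\`adl\`ag processes are taken at their left limits. The letter $C$ denotes deterministic constants, which never depend on the controls.

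We use the following standard estimate, a consequence of Kunita's inequality \cite[Theorem 4.4.23]{App} and Gronwall's lemma. Let $p\ge2$, $c\ge0$, $\xi_t\in L^p(\cF_t)$, and
\[
d\xi_r=\alpha^0_r\,dr+\alpha^1_r\,dB_r+\sum_l\alpha^2_r(l)\,d\tilde N_r(l)+\int_E\alpha^3_r(e)\kappa(e)\,\tilde\mu(dr,de),
\]
with predictable $\alpha^0,\dots,\alpha^3$ bounded by $C(c+|\xi_{r-}|)$. Then
\begin{equation}\label{mom}
\E_t\sup_{t\le r\le s}|\xi_r-\xi_t|^p\le C_p\,(s-t)(c+|\xi_t|)^p,\qquad t\le s\le T.
\end{equation}

\subsection{BSDEs with two Poisson random measures}

We say that $\Xi=(Y,H,Z,K)$ \emph{has generator} $(g_r)$ on $[t,s]$ if $Y$ is adapted and c\`adl\`ag, $g,H,Z,K$ are predictable, $\sup_r|Y_r|^2+\int_t^s(|g_r|^2+|H_r|^2+|Z_r|^2+\|K_r\|_\nu^2)dr$ is integrable, and
\begin{equation}\label{bsde}
dY_r=-g_r\,dr+Z_r\,dB_r+\sum_lH_r(l)\big[d\tilde N_r(l)+\lambda\,dr\big]+\int_EK_r(e)\,\tilde\mu(dr,de).
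\end{equation}
Note that the bracket is $dN_r(l)$. Our drivers satisfy the following condition.
\begin{description}
\item[(A)] $g(r,y,h,z,k)=\Psi\big(r,y,h,z,\int_Ek(e)\bar\rho_r(e)\nu(de)\big)$, where $\Psi$ and $\bar\rho$ are predictable, $0\le\bar\rho\le C\kappa$, and $\Psi(\cdot,0)$ is square integrable. Moreover, $\Psi$ is uniformly Lipschitz in its last four arguments, and nondecreasing in each $h(l)$ and in its last argument.
\end{description}
Together $N$ and $\mu$ form one Poisson random measure, with marks in the disjoint union of $\mathbf L$ and $E$. So the usual theory of Lipschitz BSDEs applies (\cite[Lemma 2.4]{TL}, \cite[Theorem 2.1, Proposition 2.2]{BBP}). For $\xi\in L^2(\cF_s)$ there is a unique $\Xi$ with generator $g(r,\Xi_r)$ and $Y_s=\xi$, and
\begin{equation}\label{apriori}
|Y_t|^2+\E_t\int_t^s\|K_r\|_\nu^2\,dr\le C\,\E_t\Big[|\xi|^2+\int_t^s|g(r,0)|^2dr\Big].
\end{equation}
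The next formula is the one behind the usual comparison theorem; see \cite{EPQ}, and \cite{QS} for jumps.

\begin{lemma}\label{lin}
Let $g$ satisfy {\rm(A)}. Let $\Xi$ and $\Xi'$ have generators $g(r,\Xi_r)$ and $g'_r$ on $[t,s]$. There is a process $\Gamma\ge0$ with $\E_t\sup_{t\le r\le s}|\Gamma_r-1|^p\le C_p(s-t)$ for all $p\ge2$, such that
\begin{equation}\label{linf}
Y_t-Y'_t=\E_t\Big[\Gamma_s(Y_s-Y_s')+\int_t^s\Gamma_r\big(g(r,\Xi'_r)-g'_r\big)dr\Big].
\end{equation}
The constants $C_p$ depend only on $p,T,m,d,\lambda,\nu$ and the constants in {\rm(A)}.
\end{lemma}

\begin{proof}
Put $\hat\Xi=\Xi-\Xi'$. Changing one argument of $\Psi$ at a time gives
\[
g(r,\Xi_r)-g(r,\Xi_r')=c^Y_r\hat Y_r+\sum_lc^l_r\hat H_r(l)+c^Z_r\cdot\hat Z_r+c^K_r\int_E\hat K_r\bar\rho_r\,d\nu ,
\]
with bounded predictable coefficients and $c^l,c^K\ge0$. Let $\Gamma_t=1$ and
\[
d\Gamma_r=\Gamma_{r-}\Big[c^Y_rdr+c^Z_rdB_r+\sum_l\Big(\frac{c^l_r}\lambda-1\Big)d\tilde N_r(l)+\int_Ec_r^K\bar\rho_r(e)\tilde\mu(dr,de)\Big].
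\]
The Poisson measures have no simultaneous jumps, so the jumps of the bracket are at least $-1$. Hence $\Gamma\ge0$. The moment bound is \eqref{mom}. By the product rule, $\Gamma\hat Y+\int_t^\cdot\Gamma_r(g(r,\Xi_r')-g_r')dr$ is a local martingale. Its supremum is integrable by the Cauchy--Schwarz inequality, so it is a martingale.
\end{proof}

\section{Stochastic Differential Games with Jumps}

The coefficients are Borel functions, with $b_i,\gamma_i$ valued in $\R^n$, $\sigma_i$ in $\R^{n\times d}$, and $f_i,\Phi_i,\rho$ in $\R$. The arguments of $f_i$ are $(t,x,a,z,k,u,v)$, with $(a,z,k)\in\R^m\times\R^d\times\R$. From now on we assume, for some constant $L$ and all $i\in\M$:
\begin{description}
\item[(H1)] $b_i$, $\sigma_i$ and $\gamma_i(\cdot,e)$ are continuous in $(t,x,u,v)$. They are Lipschitz in $x$ with constants $L$, $L$ and $L\kappa(e)$, and $|\gamma_i(t,0,u,v,e)|\le L\kappa(e)$.
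\item[(H2)] $f_i$ is continuous, and $L$-Lipschitz in $(x,a,z,k)$; $\Phi_i$ is $L$-Lipschitz; $\rho(\cdot,e)$ is $L\kappa(e)$-Lipschitz, and $0\le\rho\le L\kappa$.
\item[(H3)] $f_i$ is nondecreasing in $k$ and in each $a_j$ with $j\ne i$.
\end{description}
These are the hypotheses of \cite{LLLW}, including the bound on the jumps imposed in its Remark 4.1.

Let $\cU_t$ and $\cV_t$ be the sets of progressively measurable processes on $[t,T]$ with values in $U$ and $V$. Processes equal $dr\,dP$-a.e.\ are identified, and we use predictable representatives. For $(t,x,i)$ and $(u,v)\in\cU_t\times\cV_t$, write $I=N^{t,i}$, and let $X$ solve $X_t=x$,
\[
dX_r=b_{I_r}(r,X_r,u_r,v_r)dr+\sigma_{I_r}(r,X_r,u_r,v_r)dB_r+\int_E\gamma_{I_{r-}}(r,X_{r-},u_r,v_r,e)\tilde\mu(dr,de).
\]
Estimate \eqref{mom} applies to $X$ with $c=1$. The driver of the game is
\begin{equation}\label{driver}
g(r,y,h,z,k)=f_{I_r}\Big(r,X_r,a,z,\int_Ek(e)\rho(X_r,e)\nu(de),u_r,v_r\Big),\qquad a_{I_r}=y,\quad a_{I_r+l}=y+h(l).
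\end{equation}
It satisfies (A). Let $G^{u,v}_{t,s}[\xi]$ be the value at time $t$ of the solution of the BSDE with this driver and terminal value $\xi$ at time $s$. By Lemma \ref{lin}, for every constant $\eps\ge0$,
\begin{equation}\label{mono}
\xi\le\xi'+\eps\quad\Longrightarrow\quad G^{u,v}_{t,s}[\xi]\le G^{u,v}_{t,s}[\xi']+C\eps .
\end{equation}
Let $Y$ be the first component of the solution on $[t,T]$ with $Y_T=\Phi_{I_T}(X_T)$. The payoff is
\[
J(t,x,i;u,v):=Y_t=G_{t,s}^{u,v}[Y_s],\qquad t\le s\le T.
\]

A strategy of Player II is a map $\beta:\cU_t\to\cV_t$ with the following property: if $u$ and $u'$ agree a.e.\ up to a stopping time $S\in[t,T]$, then so do $\beta(u)$ and $\beta(u')$. These maps form the set $\cB_t$. The set $\mathcal A_t$ of strategies of Player I is defined symmetrically. Taking $S=T\one_A+t\one_{A^c}$, we see that
\begin{equation}\label{local}
A\in\cF_t,\quad u=u'\text{ on }A\quad\Longrightarrow\quad\beta(u)=\beta(u')\text{ on }A.
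\end{equation}
The lower and upper value functions are
\[
W_i(t,x)=\essinf_{\beta\in\cB_t}\esssup_{u\in\cU_t}J(t,x,i;u,\beta(u)),\qquad
W^+_i(t,x)=\esssup_{\alpha\in\mathcal A_t}\essinf_{v\in\cV_t}J(t,x,i;\alpha(v),v).
\]

The first lemma compares a game in progress with one started afresh.

\begin{lemma}\label{restart}
Let $I,X,Y$ belong to $(t,x,i;u,v)$. Let $s\in[t,T]$, $(y,j)\in\R^n\times\M$ and $(u',v')\in\cU_s\times\cV_s$. Let $A\in\cF_s$ be an event on which $I_s=j$ and $(u,v)|_{[s,T]}=(u',v')$. Then, with a constant $C_0$ depending only on the data,
\[
|Y_s-J(s,y,j;u',v')|\le C_0(1+|y|)\,|X_s-y|\quad\text{on }A.
\]
\end{lemma}

\begin{proof}
Let $X'$, $\Xi'$ and its generator $g'$ belong to $(s,y,j;u',v')$. On $A$ the regimes and the controls of the two games agree after time $s$. So \eqref{mom}, applied to $\one_A(X-X')$ with $c=0$, gives $\E_s\sup_{r\ge s}|X_r-X_r'|^4\le C|X_s-y|^4$ on $A$. By (H2), we also have on $A$
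\[
|Y_T-Y_T'|\le L|X_T-X_T'|,\qquad|g(r,\Xi_r')-g_r'|\le C(1+\|K_r'\|_\nu)|X_r-X_r'|.
\]
Finally, $\E_s\int_s^T\|K_r'\|_\nu^2dr\le C(1+|y|)^2$ by \eqref{apriori}. Apply \eqref{linf} on $[s,T]$ and H\"older's inequality with exponents $4,4,2$.
\end{proof}

The case $s=t$ of the lemma and \eqref{apriori} give
\begin{equation}\label{lip}
|W_i(t,x)-W_i(t,y)|\le C_0(1+|y|)|x-y|,\qquad|W_i(t,x)|\le C(1+|x|).
\end{equation}

\begin{proposition}\label{det}
$W_i(t,x)$ is deterministic. Moreover, for every $\eps>0$:

{\rm(a)} some $\beta\in\cB_t$ satisfies $J(t,x,i;u,\beta(u))\le W_i(t,x)+\eps$ for all $u\in\cU_t$;

{\rm(b)} for each $\beta\in\cB_t$, some $u\in\cU_t$ satisfies $J(t,x,i;u,\beta(u))\ge W_i(t,x)-\eps$.
\end{proposition}

\begin{proof}
Write $\zeta=W_i(t,x)$ and drop $(t,x,i)$ from $J$. Following \cite{BHL}, let $\theta=\theta_k:\Omega\to\Omega$ exchange the increments of the noises in $(t-k,t]$ with those in $(t-2k,t-k]$. This involution preserves $P$, each $\cF_s$ with $s\ge t$, and the increments after $t$. So composition with $\theta$ commutes with stochastic integration on $[t,T]$, and uniqueness for the SDE and the BSDE gives $J(u,v)\circ\theta=J(u\circ\theta,v\circ\theta)$. The map $u\mapsto u\circ\theta$ is a bijection of $\cU_t$, and $\beta^\theta(u):=\beta(u\circ\theta)\circ\theta$ defines a bijection of $\cB_t$. Hence $\zeta\circ\theta_k=\zeta$.

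Let $\zeta_k$ be the conditional expectation of $\zeta$ given the increments in $(t-k,t]$. Then $\zeta_k\to\zeta$ in $L^2$, and therefore also $\zeta_k\circ\theta_k\to\zeta$. Since $\zeta_k$ and $\zeta_k\circ\theta_k$ are independent, $\E\zeta^2=(\E\zeta)^2$. Thus $\zeta$ is constant.

An essential extremum is the extremum of a countable subfamily. For (a), write $\zeta=\inf_k\esssup_uJ(u,\beta_k(u))$. Let $A_k\in\cF_t$ be the event that the $k$th term is the first one below $\zeta+\eps$, and put $\beta(u)=\beta_k(u)$ on $A_k$. For (b), choose $u_k$ with $\sup_kJ(u_k,\beta(u_k))\ge\zeta$. Let $A_k$ be the event that the $k$th term is the first one above $\zeta-\eps$, put $u=u_k$ on $A_k$, and recall \eqref{local}. In both cases Lemma \ref{restart}, with $(s,y,j)=(t,x,i)$, shows that the payoff on $A_k$ is that of the $k$th choice.
\end{proof}

\subsection{Dynamic Programming Inequalities}

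In the first stage of the game, it will be enough that Player I uses a constant control and Player II an instantaneous reply.

\begin{theorem}\label{dpp}
Fix $(t,x,i)$, $s\in(t,T]$ and $c\in\R$, and put $\Lambda(u,v)=G^{u,v}_{t,s}[W_{I_s}(s,X_s)]$.

{\rm(a)} If $\chi:U\to V$ is Borel and $\Lambda(u,\chi(u))\le c$ for all $u\in\cU_t$, then $W_i(t,x)\le c$.

{\rm(b)} If $u^0\in U$ and $\Lambda(u^0,v)\ge c$ for all $v\in\cV_t$, then $W_i(t,x)\ge c$.
\end{theorem}

\begin{proof}
Let $\eps>0$. Partition $\R^n\times\M$ into countably many Borel cells $O_k\times\{j_k\}$, with points $y_k$ such that $C_0(1+|y_k|)|y-y_k|\le\eps$ for $y\in O_k$. Put $A_k=\{X_s\in O_k,\ I_s=j_k\}$. Both $A_k$ and $\Lambda$ depend only on the controls on $[t,s]$.

(a) Take $\beta_k\in\cB_s$ from Proposition \ref{det}(a) at $(s,y_k,j_k)$. Define $\beta(u)=\chi(u)$ on $[t,s]$, and $\beta(u)=\beta_k(u|_{[s,T]})$ on $(s,T]\times A_k$. If two controls agree up to a stopping time $S$, their states agree up to $S\wedge s$. So they select the same $k$ on $\{S>s\}$, and the replies of $\beta_k$ agree up to $S\vee s$. Thus $\beta\in\cB_t$. For the pair $(u,\beta(u))$, Lemma \ref{restart} and \eqref{lip} give
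\[
Y_s\le W_{j_k}(s,y_k)+2\eps\le W_{I_s}(s,X_s)+3\eps\quad\text{on }A_k.
\]
By \eqref{mono}, $J(t,x,i;u,\beta(u))\le c+C\eps$ for every $u$.

(b) Let $\beta\in\cB_t$. For $u'\in\cU_s$, let $u^0\oplus u'$ equal $u^0$ on $[t,s]$ and $u'$ afterwards. The restriction of $\beta(u^0\oplus u')$ to $[t,s]$ does not depend on $u'$, so neither do the events $A_k$. Its restriction to $[s,T]$ defines a strategy $\beta'\in\cB_s$. Take $u_k$ from Proposition \ref{det}(b) for $\beta'$ at $(s,y_k,j_k)$. Put $u'=u_k$ on $A_k$ and $u=u^0\oplus u'$. For the pair $(u,\beta(u))$, \eqref{local}, Lemma \ref{restart} and \eqref{lip} give
\[
Y_s\ge W_{j_k}(s,y_k)-2\eps\ge W_{I_s}(s,X_s)-3\eps\quad\text{on }A_k.
\]
By \eqref{mono}, $J(t,x,i;u,\beta(u))\ge c-C\eps$. In both parts, let $\eps\to0$.
\end{proof}

\begin{proposition}\label{cont}
$\W$ is continuous on $[0,T]\times\R^n$.
\end{proposition}

\begin{proof}
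Let $t<s$. By \eqref{lip}, $|W_{I_s}(s,X_s)-W_i(s,x)|\le C(1+|x|)(|X_s-x|+\one_{I_s\ne i})$. Apply \eqref{linf} with the constant quadruple $\Xi'=(W_i(s,x),0,0,0)$ and $g'=0$. With \eqref{mom} and the Cauchy--Schwarz inequality, this gives
\[
|\Lambda(u,v)-W_i(s,x)|\le C(1+|x|)^2\sqrt{s-t}\quad\text{for all }u,v.
\]
By Theorem \ref{dpp}, $|W_i(t,x)-W_i(s,x)|$ has the same bound. Combine this with \eqref{lip}.
\end{proof}

\section{Viscosity solutions of the coupled system}

\subsection{Existence Theorem}

A \emph{test function} is a $C^3$ function on $[0,T]\times\R^n$ with bounded derivatives of orders one to three. For a vector $\psi=(\psi_1,\dots,\psi_m)$ of test functions, put
\[
F_i[\psi](t,x,u,v)=\partial_t\psi_i+\cL^i_{u,v}\psi_i+f_i\big(t,x,\psi,D\psi_i\,\sigma_i,\cC^i_{u,v}\psi_i,u,v\big).
\]
The integrands in \eqref{ops} are bounded by $C(1+|x|^2)\kappa^2$. Hence $F_i[\psi]$ is continuous and bounded by $C(1+|x|^2)$.

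Let $\mathbf w$ be continuous with values in $\R^m$, let $\phi$ be a scalar test function, and let $\delta>0$. We define $F_i^\delta[\mathbf w,\phi]$ by the same formula, with $\phi$ in place of $\psi_i$ and two changes. The third argument of $f_i$ is $\mathbf w(t,x)$. In both integrals \eqref{ops}, the increment $\phi(t,x+\gamma_i)-\phi(t,x)$ is replaced by $w_i(t,x+\gamma_i)-w_i(t,x)$ for $|e|\ge\delta$.

\begin{definition}\label{visc}
A continuous $\mathbf w$ is a viscosity subsolution of \eqref{sys} if $w_i(T,\cdot)\le\Phi_i$ for all $i$, and
\[
\sup_{u\in U}\inf_{v\in V}F^\delta_i[\mathbf w,\phi](t,x,u,v)\ge0
\]
whenever $t<T$ and $(t,x)$ maximizes $w_i-\phi$ over a relatively open set $O\subset[0,T]\times\R^n$ that contains all points $(t,x+\gamma_i(t,x,u,v,e))$ with $|e|<\delta$. Supersolutions are defined with minima and the reverse inequalities. A solution is both a subsolution and a supersolution.
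\end{definition}

\begin{remark}
Thus every $\delta$ is allowed at a global extremum, and every small $\delta$ at a local one. This is \cite[Definition 4.1]{LLLW} with the link between $\delta$ and $O$ made explicit; the existence proof given there works with global extrema. Without such a link $\phi$ could be altered at will away from $(t,x)$, and even classical solutions could fail the test.
\end{remark}

\begin{theorem}\label{main}
Assume {\rm(H1)--(H3)}, and let $\lambda>0$ be arbitrary. The lower value function $\W$ is deterministic, continuous and of linear growth, and it is a viscosity solution of \eqref{sys}.
\end{theorem}

One lemma remains to be proved.

\begin{lemma}\label{expand}
Fix $(t,x,i)$ with $t<T$ and a vector $\psi$ of test functions. As $s\downarrow t$,
\[
G^{u,v}_{t,s}\big[\psi_{I_s}(s,X_s)\big]=\psi_i(t,x)+\E_t\int_t^sF_i[\psi](t,x,u_r,v_r)\,dr+o(s-t),
\]
where the remainder has a deterministic bound that is uniform in $(u,v)\in\cU_t\times\cV_t$.
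\end{lemma}

\begin{proof}
Write $F_j=F_j[\psi]$. By It\^o's formula, $Y'_r=\psi_{I_r}(r,X_r)$ satisfies \eqref{bsde} with
\[
g'=-(\partial_t+\cL^j_{u_r,v_r})\psi_j,\quad H'(l)=\psi_{j+l}-\psi_j,\quad Z'=D\psi_j\,\sigma_j,\quad K'=\psi_j(r,\cdot+\gamma_j)-\psi_j,
\]
evaluated at $j=I_{r-}$ and $(r,X_{r-})$. These processes are square integrable by \eqref{mom}. By \eqref{driver}, $g(r,\Xi'_r)-g_r'=F_{I_r}(r,X_r,u_r,v_r)$ for a.e.\ $r$. So \eqref{linf} reads
\begin{equation}\label{key}
G^{u,v}_{t,s}\big[\psi_{I_s}(s,X_s)\big]-\psi_i(t,x)=\E_t\int_t^s\Gamma_r\,F_{I_r}(r,X_r,u_r,v_r)\,dr .
\end{equation}
By continuity and quadratic growth, for each $\eps>0$ there is $C_\eps$ such that, for all $(r,y,j,u,v)$,
\[
|F_j(r,y,u,v)-F_i(t,x,u,v)|\le\eps+C_\eps\big(|r-t|+|y-x|^2+\one_{j\ne i}\big).
\]
Each of $|X_r-x|^2$, $\one_{I_r\ne i}$ and $\Gamma_r-1$ has conditional second moment at most $C(s-t)$. By the Cauchy--Schwarz inequality,
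\[
\E_t\big|\Gamma_rF_{I_r}(r,X_r,u_r,v_r)-F_i(t,x,u_r,v_r)\big|\le C\eps+C'_\eps\sqrt{s-t}.
\]
Integrate over $r\in[t,s]$ and recall that $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first three properties were proved in Section 3, and $W_i(T,\cdot)=\Phi_i$ by definition. Fix $(t,x,i)$ with $t<T$.

\emph{Step 1: testing all components.} Let $\psi$ be a vector of test functions with $\psi_i(t,x)=W_i(t,x)$, and write $F(u,v)=F_i[\psi](t,x,u,v)$. We claim that
\begin{equation}\label{vector}
\psi\ge\W\ \Longrightarrow\ \sup_u\inf_vF\ge0,\qquad\qquad\psi\le\W\ \Longrightarrow\ \sup_u\inf_vF\le0,
\end{equation}
where the hypotheses are meant for all components and on all of $[0,T]\times\R^n$.

Suppose that $\psi\ge\W$ and $\sup_u\inf_vF<-\theta<0$. The open sets $\{u:F(u,v)<-\theta\}$, $v\in V$, cover $U$. A finite subcover yields a Borel map $\chi$ with $F(u,\chi(u))<-\theta$ on $U$. By \eqref{mono} and Lemma \ref{expand}, for $s$ close to $t$ and all $u\in\cU_t$,
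\[
\Lambda(u,\chi(u))\le G_{t,s}^{u,\chi(u)}\big[\psi_{I_s}(s,X_s)\big]\le W_i(t,x)-\theta(s-t)/2 .
\]
This contradicts Theorem \ref{dpp}(a).

Suppose that $\psi\le\W$ and $\sup_u\inf_vF>\theta>0$. Choose $u^0$ with $F(u^0,\cdot)>\theta$. In the same way, $\Lambda(u^0,v)\ge W_i(t,x)+\theta(s-t)/2$ for all $v\in\cV_t$. This contradicts Theorem \ref{dpp}(b).

\emph{Step 2: completing a scalar test function to a vector.} Let $\phi,O,\delta$ be as in the definition of a subsolution, with $\phi(t,x)=W_i(t,x)$ after adding a constant. Let $\eps>0$. Take a smooth cutoff $0\le\zeta\le1$ that equals $1$ near $(t,x)$ and has compact support in $O\cap\{\phi<W_i+\eps\}$. Choose $\delta'\in(0,\delta)$ such that $\zeta=1$ at all points $(t,x+\gamma_i)$ with $|e|<\delta'$, and put $\eta=\eps/(1+\nu(|e|\ge\delta'))$.

Let $Q$ be a compact set containing $(t,x)$ and all points $(t,x+\gamma_i)$. For each $j$ there is a test function $P_j$ with $P_j\ge W_j$ everywhere and $P_j\le W_j+\eta$ on $Q$. Indeed, take a polynomial between $W_j$ and $W_j+\eta$ on a neighbourhood of $Q$, and join it by a cutoff to the majorant $C(1+|y|^2)^{1/2}$ of $W_j(\cdot,y)$. Put
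\[
\psi_i=\zeta\phi+(1-\zeta)P_i,\qquad\psi_j=P_j\quad(j\ne i).
\]
Then $\psi\ge\W$, $\psi_i=\phi$ near $(t,x)$, and $|\psi(t,x)-\W(t,x)|\le m\eps$. At the point $(t,x+\gamma_i)$,
\[
\psi_i=\phi\ \text{ if }|e|<\delta',\qquad\psi_i\le\phi+\eta\ \text{ if }\delta'\le|e|<\delta,\qquad\psi_i\le W_i+\eps\ \text{ if }|e|\ge\delta .
\]
Since $0\le\rho\le L$ and $f_i$ is Lipschitz and nondecreasing in $k$, it follows that at $(t,x)$, for all $u,v$,
\[
F_i[\psi]\le F_i^\delta[\W,\phi]+C\eps\big(1+\nu(|e|\ge\delta)\big).
\]
Apply \eqref{vector} and let $\eps\to0$. This proves that $\W$ is a subsolution.

For the supersolution property, support $\zeta$ in $O\cap\{\phi>W_i-\eps\}$ and take minorants $P_j$. The inequalities are reversed, with $-\eps,-\eta$ in place of $\eps,\eta$, and the second half of \eqref{vector} applies.
\end{proof}

\subsection{Uniqueness Theorem}

Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\ell(x)=1+\log\langle x\rangle$. For $q=1,2$, let $\Theta_q$ consist of the continuous $\mathbf w$ such that, for some $A>0$, $|\mathbf w(t,x)|e^{-A\ell(x)^q}\to0$ as $|x|\to\infty$, uniformly in $t$. Then $\Theta_1$ is the class of polynomial growth, and $\Theta_2$ is the class $\Theta$ of \cite{LLLW}. The following variant of Tychonoff's construction \cite{Ty} shows that (H1)--(H3) do not imply uniqueness in $\Theta_2$.

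\begin{example}\label{ex}
Let $n=1$, $E=\R\setminus\{0\}$, and let $\nu$ be the unit mass at $e=1$. Take $b_i=x$, $\gamma_i=\kappa(e)x$, $f_i=a_i$ and $\sigma_i=\rho=\Phi_i=0$. Then (H1)--(H3) hold, and each equation of \eqref{sys} becomes
\begin{equation}\label{panto}
\partial_tw(t,x)+w(t,2x)=0,\qquad w(T,\cdot)=0 .
\end{equation}
Let $h_0(r)=e^{-1/r}$ for $r>0$, and $h_0(0)=0$. For $k\ge1$, let $h_k$ be its $k$th derivative and $h_{-k}$ its $k$-fold integral from $0$. Then $h_k'=h_{k+1}$ and $h_k(0)=0$ for all $k\in\mathbb Z$. For $k\ge0$ we have $|h_{-k}|\le T^k/k!$ on $[0,T]$, and Cauchy's estimate on the circle $|z-r|=r/2$ gives
\[
|h_k(r)|\le k!\,(2/r)^ke^{-2/(3r)}\le3^k(k!)^2 .
\]
Take a nonzero $\zeta\in C_c^\infty((1,2))$ and put
\[
w(t,x)=\sum_{k\in\mathbb Z}h_k(T-t)\,\zeta(2^{-k}x).
\]
The terms have disjoint supports. The sum over $k\ge0$ is locally finite, and the sum over $k<0$ converges uniformly with all its derivatives. A shift of the index shows that $w$ is a nonzero smooth solution of \eqref{panto}. For $2^k<x<2^{k+1}$ with $k\ge0$, we have $|w|\le C3^k(k!)^2\le Ce^{C\ell(x)^2}$. So $(w,\dots,w)$ and $0$ are two classical solutions of \eqref{sys} in $\Theta_2$, and hence two viscosity solutions.
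\end{example}

\begin{theorem}\label{uniq}
Assume {\rm(H1)--(H3)}. Let $q=1$, or let $q=2$ and assume also that $|\gamma_i|\le L\kappa$ for all $i$. If $\underline\W\in\Theta_q$ is a subsolution and $\overline\W\in\Theta_q$ is a supersolution of \eqref{sys}, then $\underline\W\le\overline\W$. In particular, $\W$ is the only viscosity solution in $\Theta_q$.
\end{theorem}

We use a form of the Jensen--Ishii lemma \cite{CIL}; see \cite{JK,BI} for earlier nonlocal versions. Its inequality (ii) controls the diffusion and the jumps at the same time. The proof is in the Appendix.

\begin{lemma}\label{two}
Let $w,w'$ be continuous on a compact set $Q\subset\R^{1+n}$. Let $(\cdot,\cdot)$ be an inner product on $\R^{1+n}$ with norm $\|\cdot\|$, and let $\eps>0$. There are $\xi,\xi'\in Q$, vectors $p,p'$, and functions $R=R_2+o(|h|^2)$, $R'=R_2'+o(|h|^2)$ of $h\in\R^{1+n}$, where $R_2,R_2'$ are quadratic forms, such that:

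{\rm(i)} $w(\xi+h)-w(\xi)\le p\cdot h+R(h)$ if $\xi+h\in Q$, and likewise for $w',\xi',p',R'$;

{\rm(ii)} $R(h)+R'(h')\le3\|h-h'\|^2$ for all $h,h'$;

{\rm(iii)} $|p+p'|\le\eps$, and $|p\cdot h-2(\xi-\xi',h)|\le\eps|h|$ for all $h$;

{\rm(iv)} $w(\xi)+w'(\xi')-\|\xi-\xi'\|^2\ge\max_Q(w+w')-\eps$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{uniq}]
We write $\xi=(t,x)$ and identify $h\in\R^n$ with $(0,h)$. For smooth $\varphi$, put
\[
\cE_i\varphi=\partial_t\varphi+\sup_{u,v}\Big\{\cL^i_{u,v}\varphi+L\big(m|\varphi|+|D\varphi\,\sigma_i|+|\cC^i_{u,v}\varphi|\big)\Big\}.
\]
This is continuous in $\xi$ and sublinear in $\varphi$.

\emph{Step 1: a barrier, as in \cite{BBP}.} Fix $A\ge2$ that works for both $\underline\W$ and $\overline\W$. For $C_1>0$, put $t_1=(T-1/C_1)^+$ and $\vartheta=e^{c\ell^q}$, where $c=A+C_1(T-t)\in[A,A+1]$ on $[t_1,T]$. For $k=1,2$ and $y$ on the segment from $x$ to $x+\gamma_i$, we have
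\[
|D^k\vartheta|\le C\vartheta\,\big(\ell^{q-1}/\langle x\rangle\big)^k,\qquad|D^k\vartheta(t,y)|\,|\gamma_i|^k\le C\kappa^k\vartheta(t,x),
\]
with $C$ independent of $C_1$. The first bound follows by differentiation. For $q=1$, the second holds because $\vartheta=e^c\langle x\rangle^c$, $c\ge2$ and $|\gamma_i|\le C\kappa\langle x\rangle$. For $q=2$, it holds because $\ell^2$ is Lipschitz, $\ell\le\langle x\rangle$ and $|\gamma_i|\le L\kappa$. Taylor's formula now gives $\cE_i\vartheta\le(C-C_1)\ell^q\vartheta$. Fix $C_1$ so large that this is negative for all $i$.

It suffices to prove $\underline\W\le\overline\W$ on $[t_1,T]$, since the argument can then be repeated with $t_1$ in place of $T$. Suppose this fails. Then $(t-t_1)(\underline W_j-\overline W_j)/\vartheta$ has a positive maximum $M$ over all $(j,t,x)$, attained at some $(i,\xi_0)$ with $t_1<t_0<T$. For small $\theta>0$, the function $\varphi=M\vartheta/(t-t_1)+\theta|\xi-\xi_0|^2$ satisfies
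\begin{equation}\label{strict}
\cE_i\varphi(\xi_0)<0,\qquad\max_j(\underline W_j-\overline W_j)(\xi_0)=(\underline W_i-\overline W_i)(\xi_0)=\varphi(\xi_0)>0 .
\end{equation}
Put $w=\underline W_i-\varphi$ and $w'=-\overline W_i$. Take a compact set $Q\subset(t_1,T)\times\R^n$ that contains $\xi$ and all points $\xi+\gamma_i(\xi,u,v,e)$ for $\xi$ near $\xi_0$. The maximum of $w+w'$ on $Q$ is $0$, and it is attained only at $\xi_0$.

\emph{Step 2: doubling the variables.} For small $\eps>0$, choose $\tau\in(0,\eps]$ as follows. If $x,a,z,k$ are bounded by $\eps^{-2}$, a change of $t$ by at most $\tau$ must change $b_i$, $\sigma_i$, $f_i$, and $\gamma_i$ in $L^2(\nu)$, by at most $\eps^2$. Apply Lemma \ref{two} with $\|(t,x)\|^2=t^2/\tau^2+|x|^2/\eps^2$. Below, $\eps\to0$ and all estimates are uniform in $(u,v)$. We drop the index $i$ from the coefficients, and a prime on a coefficient means evaluation at $\xi'$.

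By (iv), $\|\xi-\xi'\|^2\le w(\xi)+w'(\xi')+\eps$. Thus $\xi-\xi'\to0$, and so the right side has upper limit at most $0$. It follows that $\|\xi-\xi'\|\to0$ and $\xi,\xi'\to\xi_0$. Hence $|t-t'|\le\tau$ for small $\eps$, and with (iii) we obtain
\begin{equation}\label{small}
|x-x'|+|b-b'|+|\sigma-\sigma'|+\|\gamma-\gamma'\|_\nu=o(\eps),\qquad|p_x|+|p_x'|=o(1/\eps),\qquad|p+p'|\le\eps,
\end{equation}
where $p=(p_t,p_x)$. Take test functions such that, for small $h$,
\[
\phi(\xi+h)=\varphi(\xi+h)+p\cdot h+R_2(h)+\eps|h|^2,\qquad\phi'(\xi'+h)=-p'\cdot h-R_2'(h)-\eps|h|^2 .
\]
By (i), $\underline W_i-\phi$ has a local maximum at $\xi$, and $\overline W_i-\phi'$ has a local minimum at $\xi'$. So, for small $\delta$,
\begin{equation}\label{diff}
0\le\sup_{u,v}\Big\{F_i^\delta[\underline\W,\phi](\xi,u,v)-F_i^\delta[\overline\W,\phi'](\xi',u,v)\Big\}.
\end{equation}
We take $\delta=\delta(\eps)$ so small that $\{|e|<\delta\}$ contributes at most $\eps$, in absolute value, to the integrals \eqref{ops} for $\phi,\varphi$ at $\xi$ and for $\phi'$ at $\xi'$.

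\emph{Step 3: the linear terms.} Put $\Delta=w(\xi+\gamma)-w(\xi)$ and $\Delta'=w'(\xi'+\gamma')-w'(\xi')$. Without the terms $f_i$, the difference in \eqref{diff} equals $(\partial_t+\cL^i_{u,v})\varphi(\xi)+O(\eps)$ plus
\[
(p_t+p_t')+(p\cdot b+p'\cdot b')+\sum_{r=1}^d\big[R_2(\sigma^r)+R_2'(\sigma'^{\,r})\big]+\int_{|e|\ge\delta}(\Delta+\Delta'-p\cdot\gamma-p'\cdot\gamma')\,d\nu ,
\]
where $\sigma^r$ is the $r$th column of $\sigma$. The first two terms are $o(1)$ by \eqref{small}. By scaling, (ii) also holds for $R_2,R_2'$, so the third term is at most $3|\sigma-\sigma'|^2/\eps^2=o(1)$. By (i) and (ii),
\begin{equation}\label{jump}
\Delta+\Delta'\le p\cdot\gamma+p'\cdot\gamma'+3|\gamma-\gamma'|^2/\eps^2,
\end{equation}
so the fourth term is at most $o(1)$ as well.

\emph{Step 4: the terms $f_i$.} Their $z$-arguments are $O(1/\eps)$ and differ by $D\varphi\,\sigma+o(1)$. Their $k$-arguments are
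\[
k=\cC^i_{u,v}\varphi(\xi)+\int_{|e|\ge\delta}\Delta\rho\,d\nu+O(\eps),\qquad k'=-\int_{|e|\ge\delta}\Delta'\rho'\,d\nu+O(\eps).
\]
By (i), and (ii) with $h'=0$, we have $\Delta\le\min\{C,\ |\gamma|/\eps+3|\gamma|^2/\eps^2\}\le C\kappa/\eps$. The same bound holds for $\Delta'$. Hence $k\le C/\eps$ and $k'\ge-C/\eps$. Moreover,
\[
\Delta\rho+\Delta'\rho'\le(\Delta+\Delta')(\rho\wedge\rho')+|\rho-\rho'|\max(\Delta,\Delta')\le L\kappa\,(\Delta+\Delta')^++C\kappa^2|x-x'|/\eps .
\]
By \eqref{jump}, \eqref{small} and the Cauchy--Schwarz inequality, the right side has integral $o(1)$. Thus $(k-k')^+\le|\cC^i_{u,v}\varphi(\xi)|+o(1)$.

Now truncate $k$ and $k'$ to $[-\eps^{-2},\eps^{-2}]$. For small $\eps$ this does not lower $k$ or raise $k'$, so by (H3) it does not lower the difference of the terms $f_i$. Nor does it raise $(k-k')^+$. After truncation, replacing $t'$ by $t$ costs at most $\eps^2$. By (H2), (H3) and \eqref{strict}, the difference of the terms $f_i$ is therefore at most
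\[
L\big(m|\varphi|+|D\varphi\,\sigma|+|\cC^i_{u,v}\varphi|\big)(\xi)+o(1).
\]
With Step 3, \eqref{diff} gives $0\le\cE_i\varphi(\xi)+o(1)$. This contradicts \eqref{strict}.
\end{proof}

\subsection{The Upper Value Function Case}

By Isaacs' condition we mean that the two Hamiltonians coincide: $\sup_u\inf_vF_i[\psi]=\inf_v\sup_uF_i[\psi]$ for all $i$ and all vectors $\psi$ of test functions.

\begin{theorem}
Assume {\rm(H1)--(H3)}, and let $\lambda>0$. The upper value function $\W^+$ is a viscosity solution of \eqref{sys} with $\inf_v\sup_u$ in place of $\sup_u\inf_v$. It is the only one in $\Theta_1$, and also in $\Theta_2$ if $|\gamma_i|\le L\kappa$ for all $i$. Under Isaacs' condition, $\W^+=\W$.
\end{theorem}

\begin{proof}
Replace $\Phi_i$ by $-\Phi_i$ and $f_i$ by $-f_i(t,x,-a,-z,-k,u,v)$, and exchange the players. This preserves (H1)--(H3) and changes $J$ into $-J$. The lower value function of the new game is $-\W^+$, so Theorems \ref{main} and \ref{uniq} give the first two assertions.

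By the same symmetry, $\W^+$ satisfies \eqref{vector} with $\inf_v\sup_u$. Under Isaacs' condition it thus satisfies \eqref{vector} itself. Step 2 of the proof of Theorem \ref{main} uses only this property, continuity and linear growth. So $\W^+$ solves \eqref{sys}, and Theorem \ref{uniq} with $q=1$ gives $\W^+=\W$.
\end{proof}

\section{Appendix: Proof of Lemma \ref{two}}

We follow the sup-convolution argument of \cite[Appendix]{CIL}, but keep all maxima global. We use Alexandrov's theorem \cite[Theorem A.2]{CIL}: a semiconvex function on a Euclidean space has a second-order expansion at almost every point. For $\zeta,\zeta'\in\R^{1+n}$, put
\[
\hat w(\zeta)=\max_{\xi\in Q}\big\{w(\xi)-3\|\xi-\zeta\|^2\big\},\qquad S(\zeta,\zeta')=\hat w(\zeta)+\hat w'(\zeta')-3\|\zeta-\zeta'\|^2,
\]
where $\hat w'$ is defined from $w'$ in the same way. The functions $\hat w,\hat w'$ are semiconvex, $S+\frac c2|\cdot|^2$ is convex for some $c>0$, and $S$ tends to $-\infty$ quadratically.

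For $\eta\in(0,1]$, let $\Sigma$ be the compact set of all global maximizers of the functions $z\mapsto S(z)-\pi\cdot z$ with $|\pi|\le\eta$. Jensen's argument shows that $\Sigma$ has positive measure. Indeed, let $z,\bar z$ be maximizers for $\pi,\bar\pi$. A semiconvex function is differentiable wherever an affine function touches it from above. So, for all $h$,
\[
S(z)+\pi\cdot h-\tfrac c2|h|^2\le S(z+h)\le S(\bar z)+\bar\pi\cdot(z+h-\bar z)\le S(z)+\bar\pi\cdot h+\tfrac c2|z-\bar z|^2 .
\]
The choice $h=(\pi-\bar\pi)/c$ gives $|\pi-\bar\pi|\le c|z-\bar z|$. Thus a Lipschitz map sends $\Sigma$ onto a ball, and $\Sigma$ is not a null set.

We can therefore choose $(\zeta,\zeta')\in\Sigma$ such that $\hat w$ and $\hat w'$ have second-order expansions at $\zeta$ and $\zeta'$. Let $\xi$ attain the maximum in $\hat w(\zeta)$, and put
\[
p=D\hat w(\zeta),\qquad R(h)=\hat w(\zeta+h)-\hat w(\zeta)-p\cdot h .
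\]
Define $\xi',p',R'$ likewise.

We have $\hat w(\zeta+h)\ge w(\xi+h)-3\|\xi-\zeta\|^2$ for $\xi+h\in Q$, with equality at $h=0$. This is (i). The function $S$ lies below its tangent plane at $(\zeta,\zeta')$, which is (ii). Viewing $p,p'$ as linear forms, the first-order conditions are
\[
p=6(\xi-\zeta,\cdot)=6(\zeta-\zeta',\cdot)+O(\eta),\qquad p'=6(\xi'-\zeta',\cdot)=-6(\zeta-\zeta',\cdot)+O(\eta).
\]
Hence $p+p'=O(\eta)$ and $6(\xi-\xi',\cdot)=3p+O(\eta)$. Finally, $\Sigma$ is bounded uniformly in $\eta$, and $\|\xi-\xi'\|^2\le3(\|\xi-\zeta\|^2+\|\zeta-\zeta'\|^2+\|\zeta'-\xi'\|^2)$. Therefore
\[
w(\xi)+w'(\xi')-\|\xi-\xi'\|^2\ge S(\zeta,\zeta')\ge\max S-O(\eta)\ge\max_Q(w+w')-O(\eta).
\]
Taking $\eta$ small gives (iii) and (iv). \qed

\end{document}
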